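\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathcal R}
\newcommand{\Reach}{\operatorname{Reach}}
\title{Rate-distortion regions of non-stationary Markov chains in networks: when is the initial distribution forgotten?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite, irreducible, aperiodic Markov chain is observed in parts by the nodes of a network of noiseless links. Fidelity is measured by expected single-letter distortions, which may depend on the whole state. We ask when the rate-distortion region is independent of the initial distribution for all such distortion measures. A fork is a pair of mutually unreachable nodes with a common descendant. It is proved that in a network without a fork, independence holds if and only if, under the observations available to each node, any two states can be merged or can be told apart almost surely. For rational transition probabilities this can be tested in polynomial time. In every network with a fork, the condition is necessary but not sufficient, and independence is undecidable. It is also proved that, in every network, the regions of the block-independent approximations of a finite-alphabet stationary ergodic source converge to the region of the source. For chains with a positive transition matrix, or observed through a memoryless channel of full support, they converge from every initial distribution, with error $O(1/T)$ in the block length $T$.
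\end{abstract}

\section{Introduction}

Suppose that one encoder sees a finite, irreducible, aperiodic Markov chain and describes it to one decoder. The rate-distortion function then does not depend on the initial distribution \cite{Gray}. Agarwal \cite{Agarwal} proved the same for the limit of the normalized rate-distortion functions of the block-independent approximations, concluded that the two functions agree, and asked about ergodic and $\psi$-mixing sources. These facts allow one to assume that a mixing source is stationary and to treat it as an i.i.d.\ sequence of long blocks. This paper examines both reductions in networks, where each node sees only part of the state. Throughout, alphabets are finite, links are noiseless, and the criterion is expected single-letter distortion.

For stationary ergodic sources, the reduction to independent blocks is valid in every network (Theorem~\ref{T1}). The reduction to stationarity is not: the initial distribution can change the required rate by an arbitrarily large factor, even for a chain which is exactly stationary from time $3$ on. Call a chain \emph{forgetful} in a network if its region is independent of the initial distribution for all distortion measures, including those which depend on unobserved parts of the state. The main result divides networks into two classes. A \emph{fork} is a pair of nodes, neither reachable from the other, from both of which some third node is reachable.
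\begin{itemize}
\item Without a fork, forgetfulness is equivalent to an explicit condition on pairs of states. For rational transition probabilities it is decidable in polynomial time (Theorem~\ref{T2}). This class contains the Wyner--Ziv, cascade, triangular and two-way networks.
\item With a fork, the condition is no longer sufficient, and forgetfulness is undecidable (Theorem~\ref{T3}). This class contains the network with two separate encoders and one decoder.
\end{itemize}
If the transition matrix is positive, or the chain is observed through a memoryless channel with an output that every input can produce, then the full conclusion of \cite{Agarwal} holds in every network, with error $O(1/T)$ (Theorem~\ref{T4}). Under the same assumption on the channel, it holds without a rate for $\psi$-mixing sources conditioned on an event in their past (Theorem~\ref{T5}).

The proof in \cite{Agarwal} uses the mutual information formula and a continuity estimate for it \cite{PS}. General networks have no known formula of this kind, even for i.i.d.\ sources, so we work directly with codes. The main observation is that a code which is optimal from one known state stays within a constant of optimal after \emph{every} possible opening segment of a given length. It is therefore enough that the nodes can jointly forge an opening segment which leads to the true current state.

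The point-to-point coding theorem for ergodic sources is in \cite[Section 9.8]{Gallager}, and the point-to-point $O(1/T)$ bound for stationary Markov chains follows from \cite{WZ71}. Particular networks with ergodic sources are treated in \cite{Cover,KKU}. Interleaving is used to pass from i.i.d.\ to mixing sources in \cite{JE,AMS}. That a partial observer of a mixing chain can remember its initial distribution for ever was shown by Kaijser \cite{Kaijser}. This phenomenon was characterized for the nonlinear filter by Kochman and Reeds \cite{KR} and Chigansky and van Handel \cite{CvH}, and van Handel \cite{vH} showed that observation noise removes it. Those works concern estimation by one observer, without rate constraints. Forks are adapted from the information forks which govern decidability in distributed synthesis \cite{PR,FS}. Probabilistic automata were used to prove uncomputability of channel capacity in \cite{EP}; see also \cite{Agarwal2}. We know of no earlier classification of networks by their dependence on the initial distribution.

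\section{Notation and definitions}\label{Not}

A source is a random sequence $S=(S_1,S_2,\ldots)$ in a finite set $\mathbb S$. We write $S_m^n=(S_m,\ldots,S_n)$, and apply maps on $\mathbb S$ to strings letter by letter.

A \emph{network} is a finite directed graph with node set $\mathcal N$ and link set $\mathcal L$. Node $v$ has an observation map $\phi_v:\mathbb S\to\mathbb X_v$, a finite reproduction space $\mathbb Y_v$, and a distortion measure $d_v:\mathbb S\times\mathbb Y_v\to[0,\infty)$. The map $\phi_v$ may be constant and $d_v$ may be zero. Let $A(v)$ be the set of nodes from which $v$ is reachable, including $v$. The \emph{view} of $v$ is $\Phi_v=(\phi_u)_{u\in A(v)}$. Put $\phi=(\phi_u)_{u\in\mathcal N}$.

A \emph{code} of length $n$ is a fixed finite list of transmissions, followed by reproductions. Each transmission is a binary string of fixed length sent over a link. It is a function of the sender's $n$ observations and of what the sender has received so far. At the end, node $v$ computes $(Y_{v,1},\ldots,Y_{v,n})\in\mathbb Y_v^n$ from its observations and received messages. All functions are defined on all arguments, including those of probability zero. The output of $v$ depends only on the observations of the nodes in $A(v)$. Let $\ell_e$ be the number of bits sent over link $e$.

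The \emph{rate-distortion region} $\R(S)$ is the set of vectors $((R_e)_e,(D_v)_v)$ for which some sequence of codes satisfies, for all $e$ and $v$,
\[
\limsup_{n\to\infty}\frac{\ell_e}{n}\le R_e,\qquad
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n E\,d_v(S_t,Y_{v,t})\le D_v .
\]
The \emph{block-independent approximation} of order $T$ consists of independent copies of $S_1^T$ laid end to end. Its region, normalized per source letter, is $\R_T(S)$. For non-negative weights $\lambda=((\lambda_e)_e,(\lambda_v)_v)$ put
\[
J(\R)=\inf_{r\in\R}\lambda\cdot r .
\]
Regions are closed, and closed under increasing coordinates. By time sharing, $\R_T(S)$ is convex, and so is $\R(S)$ if $S$ is stationary. Such regions are determined by the numbers $J$. We write $\lim_T\R_T=\R$ if $J(\R_T)\to J(\R)$ for every $\lambda$.

A \emph{chain} always means an irreducible, aperiodic Markov chain on $\mathbb S$, with transition matrix $P$ and stationary distribution $\pi$. If $S_1\sim\pi'$, its regions are denoted by $\R(\pi')$ and $\R_T(\pi')$. A state $a$ also stands for the point mass $\delta_a$. The chain, together with its observation maps, is \emph{forgetful} if $\R(\pi')=\R(\pi)$ for every $\pi'$ and every choice of reproduction spaces and distortion measures.

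A \emph{path} is a sequence of states whose transitions have positive probability. For a map $\Phi$ on $\mathbb S$ and a word $z$ of length $m\ge0$, let
\[
\Reach_\Phi(a,z)=\{s_{m+1}:\ s_1^{m+1}\text{ is a path},\ s_1=a,\ \Phi(s_1^m)=z\}.
\]
Two states $a,b$ are \emph{confluent} under $\Phi$ if $\Reach_\Phi(a,z)$ and $\Reach_\Phi(b,z)$ intersect for some $z$. They are \emph{distinguishable} under $\Phi$ if the laws of $(\Phi(S_t))_{t\ge1}$ from $a$ and from $b$ are mutually singular. The condition in our main theorem is the following.
\begin{quote}
\textbf{(CD)} For every node $v$, any two states are confluent or distinguishable under $\Phi_v$.
\end{quote}

\subsection{Discussion}

Some condition is needed already with one encoder and a decoder which has side information. The following example is built on the standard unstable filter; see \cite[Example 3.3]{CvH}. Let $\sigma_t$ be i.i.d.\ uniform on $\mathbb Z_k$, and let $B_t^a$, $a\in\mathbb Z_k$, be independent fair bits. The encoder observes $\sigma_t-\sigma_{t-1}$ and all the $B_t^a$. The decoder observes $\sigma_t$ and wants $B_t^{\sigma_t}$ within Hamming distortion $D<1/2$. The pair of observations is a chain.

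From a fixed initial state the encoder can compute every $\sigma_t$, so rate $1-h(D)$ suffices, where $h$ is the binary entropy. From $\pi$, the variable $\sigma_1$ is uniform and independent of all that the encoder sees. Given the increments, its $k$ values select $k$ independent strings of bits. The message must describe all of them with average distortion $D$, which needs rate $k(1-h(D))$.

Here one node remembers the initial state. In the example for Theorem~\ref{T3}, two nodes instead keep it as a shared secret.

\section{The theorems}

\begin{thm}\label{T1}
Let $S$ be stationary and ergodic. In every network, $\R_T(S)\subseteq\R(S)$ for all $T$, and $\lim_T\R_T(S)=\R(S)$.
\end{thm}

The proof is in Appendix~\ref{AppA}. The next two theorems form the main result.

\begin{thm}\label{T2}
\textup{(a)} In any network, if a chain violates \textup{(CD)}, then there are distortion measures, weights and $\gamma>0$ such that, for every state $s$,
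\[
J(\R(s))\le J(\R(\pi))-\gamma,\qquad
\limsup_{T\to\infty}J(\R_T(s))\le J(\R(\pi))-\gamma .
\]
\textup{(b)} In a network without a fork, a chain is forgetful if and only if it satisfies \textup{(CD)}. For rational $P$ this can be decided in polynomial time.
\end{thm}

\begin{thm}\label{T3}
Fix a network with a fork $\{i,j\}$. Consider the chains with rational $P$ which satisfy \textup{(CD)} and whose state is the pair of observations of $i$ and $j$.

\textup{(a)} For every $k\ge2$ there are such a chain, stationary from time $3$ on for every initial distribution, and a $\{0,1\}$-valued distortion measure at one node, with the following property. From every fixed state, distortion $0$ is achievable with total rate at most $3k$ on the links leaving $i$ and $j$. From $\pi$, distortion $1/4$ needs total rate at least $k(\sqrt k/8-2)$ on these links.

\textup{(b)} No algorithm decides whether a given chain of this class is forgetful.
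\end{thm}

Thus three properties of a network are equivalent: it has no fork; (CD) characterizes its forgetful chains; forgetfulness is decidable in it.

Call a word $z$, possibly empty, a \emph{bridge} if for all states $a,b$ there is a path $a,s_1,\ldots,s_m,b$ with $\phi(s_1^m)=z$. If $P$ is positive, the empty word is a bridge. Say that $S$ is a \emph{noisily observed} version of a process $H$ if $S_t=(H_t,O_t)$, where $O_t=\phi(S_t)$ is the output of a memoryless channel with input $H_t$, and some output $o^*$ has positive probability under every input. Pairs of probability zero are left out of $\mathbb S$. If $H$ is a chain, a long run of $o^*$ is a bridge.

\begin{thm}\label{T4}
In any network, suppose that either \textup{(i)} the chain has a bridge, or \textup{(ii)} $\Phi_v$ is injective whenever $\phi_v$ is not constant. Then for all distortion measures and all $\pi'$,
\[
\R(\pi')=\R(\pi)=\lim_T\R_T(\pi)=\lim_T\R_T(\pi').
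\]
Moreover, for each $\lambda$ there is a constant $K$ such that $|J(\R_T(\pi'))-J(\R(\pi))|\le K/T$ for all $T$ and $\pi'$.
\end{thm}

The setting of \cite{Agarwal} is a special case of (ii). Theorems~\ref{T2}--\ref{T4} are proved in Section~\ref{Pf}, with the notation of Section~\ref{FN}.

\section{Further notation}\label{FN}

Fix distortion measures and weights, and put $\kappa=\sum_v\lambda_v\max d_v$. The \emph{cost} of a code $f$ on a finite random string is
\[
\sum_e\lambda_e\ell_e+\sum_v\lambda_v\sum_tE\,d_v(S_t,Y_{v,t}).
\]
Let $V(\cdot)$ be the infimum of the cost over codes. It is concave in the law of the string and is unchanged when the positions are permuted. Adding $\tau$ letters to a string raises $V$ by at most $\tau\kappa$, since a code may ignore them.

Every source satisfies $J(\R(S))\ge\limsup_n V(S_1^n)/n$. Concatenation of codes and subadditivity give, for stationary $S$,
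\begin{equation}\label{sub}
J(\R(S))=\lim_n V(S_1^n)/n=\inf_n V(S_1^n)/n .
\end{equation}
Likewise, for any $S$, $J(\R_T(S))$ is the limit and the infimum over $m$ of $(mT)^{-1}$ times the least cost of $m$ independent copies of $S_1^T$.

For a code $f$ and $x=(x_v)_v\in\prod_v\mathbb X_v^\tau$, define a code $f^x$ which is shorter by $\tau$. Each node $v$ puts $x_v$ in front of its observations, runs $f$, and discards its first $\tau$ reproductions. In particular, adding letters which are independent of a string cannot lower $V$.

To treat a chain and its block-independent approximations together, we append an arbitrary finite random string $\Xi$, independent of the chain and possibly empty. Its length is $|\Xi|$. Let $c_n(f;\pi')$ and $V_n(\pi')$ be the cost of $f$ and the least cost on $(S_1^n,\Xi)$ when $S_1\sim\pi'$. With $X=\phi(S_1^\tau)$, the Markov property and the non-negativity of distortion give
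\begin{equation}\label{freeze}
c_{\tau+n}(f;\pi')\ \ge\ E\,c_n(f^X;S_{\tau+1})\ \ge\ E\,V_n(S_{\tau+1}).
\end{equation}
Fix $\tau_0\ge1$ and $\rho>0$ such that all entries of $P^{\tau_0}$ are at least $\rho$.

For $\tau\ge1$ and a state $b$, let $Q_0$ be the law of $(X,S_{\tau+1})$ when $S_1=b$. A law $Q$ of pairs $(x,a)$ is \emph{locally equal} to $Q_0$ if, for every $v$, the pair $((x_u)_{u\in A(v)},a)$ has the same law under $Q$ and $Q_0$.

An \emph{$\epsilon$-restart} consists of such $\tau,b,Q$ and of forged strings $\tilde X_v\in\mathbb X_v^\tau$, each a function of $\Phi_v(S_1^\tau)$, such that from every initial state
\[
\Pr\big(Q(\tilde X,S_{\tau+1})>0\big)\ge1-\epsilon .
\]
The forged strings only have to be possible under $Q$. Their distribution does not matter.

\section{Proofs of Theorems \ref{T2}, \ref{T3} and \ref{T4}}\label{Pf}

We begin with two lemmas which hold in every network. Put $V_n^*=\min_aV_n(a)$.

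\begin{lemma}\label{osc}
For all $n$, $\Xi$ and $a$, we have $V_n(a)\le V_n^*+\tau_0\kappa/\rho$.
\end{lemma}

\begin{proof}
Let $a_0$ attain the minimum. By (\ref{freeze}),
\[
V_n^*+\tau_0\kappa\ \ge\ V_{\tau_0+n}(a_0)\ \ge\ \sum_sP^{\tau_0}(a_0,s)V_n(s)\ \ge\ V_n^*+\rho\,(V_n(a)-V_n^*).\qedhere
\]
\end{proof}

\begin{lemma}\label{restart}
Given an $\epsilon$-restart, there is a constant $K$, independent of $n\ge1$ and of $\Xi$, such that for all $\pi'$
\begin{equation}\label{rs}
V_n^*\ \le\ V_{\tau+n}(\pi')\ \le\ V_n^*+K+\epsilon\kappa(n+|\Xi|).
\end{equation}
If an $\epsilon$-restart exists for every $\epsilon>0$, then the chain is forgetful.
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{freeze}). For the second, Lemma~\ref{osc} gives a code $f$ with
\[
c_{\tau+n}(f;b)\le V_n^*+K_1,\qquad K_1=\tau_0\kappa/\rho+\tau\kappa+1 .
\]
The function $c_n(f^x;a)$ is a constant plus a sum over $v$ of terms which depend only on $((x_u)_{u\in A(v)},a)$. It therefore has the same mean under $Q$ and $Q_0$. By (\ref{freeze}),
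\[
\sum_{x,a}Q(x,a)\,\big[c_n(f^x;a)-V_n^*\big]\le K_1 .
\]
Every bracket is non-negative. If $Q_{\min}$ is the least positive value of $Q$, it follows that
\begin{equation}\label{every}
c_n(f^x;a)\le V_n^*+K_1/Q_{\min}\qquad\text{whenever }Q(x,a)>0 .
\end{equation}

Now code $(S_1^{\tau+n},\Xi)$ as follows. The nodes first forward their first $\tau$ observations through the network, until each $v$ knows $\Phi_v(S_1^\tau)$. This costs a constant $K_2$. Each node computes $\tilde X_v$ and reproduces the first $\tau$ letters arbitrarily. The nodes then run $f^{\tilde X}$ on the rest.

Given $S_1^{\tau+1}$, the cost is at most $K_2+\tau\kappa+c_n(f^{\tilde X};S_{\tau+1})$. The bound (\ref{every}) applies with probability at least $1-\epsilon$. Any two values of $c_n(f^x;a)$ differ by at most $\kappa(n+|\Xi|)$. This proves (\ref{rs}).

For the last statement take $\Xi$ empty. Since $\epsilon$ is arbitrary, $V_n(\pi')=V_n(\pi)+o(n)$. Hence $J(\R(\pi'))\ge J(\R(\pi))$ for all $\lambda$. As $\R(\pi)$ is closed and convex, $\R(\pi')\subseteq\R(\pi)$. Conversely, ignore the first $\lceil\sqrt n\,\rceil$ of $n$ letters. The law of the rest is within $o(1)$ of the stationary law in total variation, so $\R(\pi)\subseteq\R(\pi')$.
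\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\emph{Part (a).} Let $a,b$ be neither confluent nor distinguishable under $\Phi=\Phi_v$. Start the chain from $\pi$, take $\Xi$ empty, and put $Z=\Phi(S_1^n)$. Let $p,p_a,p_b$ be the laws of $Z$ from $\pi,a,b$. Since $a,b$ are not distinguishable, there is $\eta>0$ with $\sum_z\min(p_a(z),p_b(z))\ge\eta$ for all $n$.

Draw $\tilde S_1$ from the conditional law of $S_1$ given $Z$, conditionally independently of the chain. By the Cauchy--Schwarz inequality,
\[
\Pr(\tilde S_1=a,\ S_1=b)=\pi(a)\pi(b)\sum_z\frac{p_a(z)p_b(z)}{p(z)}\ \ge\ \pi(a)\pi(b)\eta^2=:\theta .
\]
Let $t\le n$. On this event $S_t$ lies in $\Reach_\Phi(b,Z_1^{t-1})$, and hence not in $\Reach_\Phi(a,Z_1^{t-1})$. So $(\tilde S_1,Z,S_t)$ takes a value which is impossible for $(S_1,Z,S_t)$. The laws of these two triples are therefore at total variation distance at least $\theta$.

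Let $\xi_t$ and $\xi_t'$ be the conditional laws of $S_t$ given $Z$ and given $(Z,S_1)$. The distance just bounded equals $\frac12E\|\xi_t-\xi'_t\|_1$. Hence
\[
E\|\xi_t-\xi_t'\|_2^2\ \ge\ 4\theta^2/|\mathbb S|=:2\gamma .
\]
Let $\mathbb Y_v$ be a finite set of probability vectors which comes within squared Euclidean distance $\gamma$ of every probability vector. Let $d_v(s,y)=\|\delta_s-y\|_2^2$ and $\lambda_v=1$. Let all other weights and distortion measures be zero.

Node $v$ can learn $Z$ at bounded rates, and can learn nothing more. By orthogonality of conditional expectations,
\[
\sum_s\pi(s)V_n(s)\le\sum_tE\|\delta_{S_t}-\xi'_t\|_2^2+n\gamma
\le\sum_tE\|\delta_{S_t}-\xi_t\|_2^2-n\gamma\le V_n(\pi)-n\gamma .
\]
By Lemma~\ref{osc}, $V_n(s)\le V_n(\pi)-n\gamma+O(1)$ for every $s$. These least costs are attained at bounded rates, so (\ref{sub}) gives the first claim. The second follows from $J(\R_T(s))\le V_T(s)/T$.

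\emph{Part (b).} Necessity is part (a). For sufficiency we use the following lemma, proved in Appendix~\ref{AppB}. It says that the most likely starting state, even when wrong, can almost always be joined to the true path.

\begin{lemma}\label{merge}
Suppose any two states are confluent or distinguishable under $\Phi$. For every $\epsilon>0$, the following holds for all large $m$. Let $\Gamma\subseteq\mathbb S$, start the chain from a state in $\Gamma$, and put $Z=\Phi(S_1^m)$. Let $\hat a$ be a state in $\Gamma$ from which $Z$ has the largest probability. Then $S_{m+1}\in\Reach_\Phi(\hat a,Z)$ with probability at least $1-\epsilon$.
\end{lemma}

Fix $\epsilon>0$, a state $b$, and an $m$ which works for every view. Put $t_k=\tau_0+km$ and $\tau=t_{|\mathcal N|}$. We construct a restart in three steps.

\emph{Step 1: the forest.} All nodes of a strongly connected component $C$ have the same set $A(C)$ and the same view $\Phi_C$. Since there is no fork, the components in $A(C)$ are linearly ordered by reachability. Call their number the depth of $C$, and call the one just before $C$ its parent $C^-$. Then $A(C)=A(C^-)\cup C$. Give the components of depth $1$ a fictitious parent of depth $0$, with $A=\emptyset$ and a constant view.

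\emph{Step 2: the forged strings.} Write $y[t]$ for the first $t$ letters of a word $y$. For each $C$ of depth $k\ge1$ we construct a word $y_C$ of length $\tau$ over $\prod_{u\in A(C)}\mathbb X_u$. It will be a function of $\Phi_C(S_1^\tau)$ with these properties.
\begin{enumerate}
\item Deleting the coordinates in $C$ from $y_C$ gives $y_{C^-}$.
\item After time $t_{k-1}$, $y_C$ agrees with $\Phi_C(S_1^\tau)$. Also, $y_C[t_k]$ depends only on $S_1^{t_k}$.
\item With probability at least $1-k\epsilon$, we have $S_{t_k+1}\in\Reach_{\Phi_C}(b,y_C[t_k])$.
\end{enumerate}
At depth $0$ the word is constant, and property 3 holds because $P^{\tau_0}$ is positive.

Given $y_{C^-}$, which the nodes of $C$ can compute, let $\Gamma=\Reach_{\Phi_{C^-}}(b,y_{C^-}[t_{k-1}])$. If $\Gamma$ is empty, choose $y_C$ by a fixed rule subject to properties 1 and 2. Otherwise let $\hat a\in\Gamma$ be the most likely starting state for the word $\Phi_C(S_{t_{k-1}+1}^{t_k})$. By the definition of $\Gamma$, there is a path $s_1,\ldots,s_{t_{k-1}+1}$ from $b$ to $\hat a$ with $\Phi_{C^-}(s_1^{t_{k-1}})=y_{C^-}[t_{k-1}]$. Ties and paths are chosen by fixed rules. Let $y_C$ be $\Phi_C(s_1^{t_{k-1}})$ followed by the true letters.

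Properties 1 and 2 hold by construction. The set $\Gamma$ depends only on $S_1^{t_{k-1}}$, and contains $S_{t_{k-1}+1}$ with probability at least $1-(k-1)\epsilon$. The Markov property and Lemma~\ref{merge} give property 3.

For $v\in C$, let $\tilde X_v$ be the $v$-coordinate of $y_C$. The event in property 3 holds for all components together with probability at least $1-|\mathcal N|^2\epsilon$. Continuing along the true path, we then have
\begin{equation}\label{allC}
S_{\tau+1}\in\Reach_{\Phi_C}(b,y_C)\qquad\text{for every }C .
\end{equation}

\emph{Step 3: the law $Q$.} Different branches of the forest may forge strings which no single path produces, so we cannot take $Q=Q_0$. Instead, draw $a$ from $P^\tau(b,\cdot)$. Then go down the forest. Draw the word of $C$ from its conditional law under $Q_0$ given $a$ and the word of $C^-$, with fresh randomness for each component.

By induction on depth, the resulting law $Q$ is locally equal to $Q_0$. By property 1, $Q(\tilde X,S_{\tau+1})$ is $P^\tau(b,S_{\tau+1})$ times the product of these conditional probabilities at the words $y_C$. Under (\ref{allC}) every factor is positive. We have constructed an $|\mathcal N|^2\epsilon$-restart, so the chain is forgetful by Lemma~\ref{restart}.

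It remains to test (CD). Join $(s,s')$ to $(r,r')$ when $\Phi(s)=\Phi(s')$ and $P(s,r)P(s',r')>0$. A pair is confluent exactly when the diagonal is reachable from it in this graph. Chen and Kiefer \cite[Section 7]{CK} proved that one can decide in polynomial time whether the laws of the infinite outputs of two finite labelled Markov chains with rational probabilities are at total variation distance $1$. This is distinguishability. \qed

\subsection{Proof of Theorem \ref{T3}}

A probabilistic automaton has a finite alphabet $\Sigma$, a finite state set, a rational stochastic matrix for each letter, an initial state $z_0$, and a set of accepting states. Its \emph{value} is the supremum, over finite words, of the probability of acceptance. We use the following known theorem \cite{GO,Fij}: no algorithm answers ``yes'' on every automaton of value $1$ and ``no'' on every automaton of value at most $1/2$.

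\emph{The chain.} Fix an automaton and $k\ge2$. First define $H_t=(W_t,z_t,\sigma_t)$, with $\sigma_t\in\mathbb Z_k$. The letters $W_t$ are i.i.d.\ uniform on $\Sigma\cup\{\#\}$.
\begin{itemize}
\item If $W_t\in\Sigma$, the automaton moves from $z_{t-1}$ to $z_t$ by reading $W_t$, and $\sigma_t$ is a fresh uniform variable.
\item If $W_t=\#$, then $z_t=z_0$. In this case $\sigma_t=0$ if $z_{t-1}$ is accepting, and otherwise $\sigma_t$ is a fresh uniform variable.
\end{itemize}
Every state leads in one step, with positive probability, to $h^*=(\#,z_0,0)$. So $H$ is irreducible and aperiodic on the set $\mathbb H$ of states reachable from $h^*$.

Take a prime $q\ge\max(k^2,|\mathbb H|)$ and identify $\mathbb H$ with a subset of $\mathbb Z_q$. Let $\Lambda=\mathbb Z_k\times\mathbb Z_q^2$. Let $U_t\in\mathbb Z_q$, $N_t\in\Lambda$, and $B_t^a,B_t'^a\in\{0,1\}^k$ for $a\in\mathbb Z_k$ be uniform, independent of one another and of $H$. Put
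\[
\Delta_t=(\sigma_t-\sigma_{t-1},\ U_t,\ U_t^2+H_t),\qquad N'_t=N_t+\Delta_t .
\]
Node $i$ observes $(W_t,N_t,(B_t^a)_a)$ and node $j$ observes $(W_t,N'_t,(B_t'^a)_a)$. The other nodes observe nothing.

Let $S_t$ be the pair of observations. It determines $\Delta_t$, and hence $H_t$. The law of $S_{t+1}$ given the past depends only on $H_t$. Thus $S$ is an irreducible, aperiodic chain on the set of its possible values, with a rational matrix computable from the automaton and $k$.

Condition (CD) holds. Up to constant coordinates, every view is injective, constant, $\phi_i$ or $\phi_j$. States with different views are distinguishable. In the last three cases, two states with the same view can move to states which have $H=h^*$ and again have a common view. These successors have the same row of $P$, so the two states are confluent.

Let $v$ be reachable from both $i$ and $j$. It outputs $(a,u,u')\in\mathbb Z_k\times\{0,1\}^k\times\{0,1\}^k$. Its distortion at time $t$ is $0$ if $u=B_t^a$ and $u'=B_t'^{\,a+\sigma_t}$, and is $1$ otherwise.

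\emph{A fixed initial state.} Now $\sigma_1$ is known. Let $a_t$ be the sum of the first coordinates of $N_2,\ldots,N_t$. Let $a_t'$ be $\sigma_1$ plus the same sum for $N'$. Then $a_t'=a_t+\sigma_t$. Node $i$ sends $(a_t,B_t^{a_t})$ and node $j$ sends $B_t'^{\,a'_t}$ along simple directed paths to $v$. The distortion is zero, and the total rate leaving $i$ and $j$ is $2k+\lceil\log_2k\rceil\le3k$.

\emph{The stationary chain, when the value is at most $1/k$.} Let $\omega$ be a primitive $k$-th root of unity. The next lemma is proved in Appendix~\ref{AppB}.

\begin{lemma}\label{fourier}
Let the chain be stationary and the value at most $1/k$. Let $g,g'$ be complex functions of the first $n$ observations of $i$ and of $j$, respectively. Then for $t\le n$ and non-zero $e\in\mathbb Z_k$,
\[
|E[\bar g\,g'\,\omega^{e\sigma_t}]|\le\|g\|_\infty\|g'\|_\infty/k .
\]
\end{lemma}

Take a code of length $n$ with expected distortion $D$ per letter. Let $M$ and $M'$ be all that $i$ and $j$ send, of $\ell$ and $\ell'$ bits. Because $\{i,j\}$ is a fork, each is a function of its sender's own observations. The output of $v$ is a function of $(M,M')$. Put
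\[
p_t(a)=\max_u\Pr(B_t^a=u\mid M,W_1^n,N_1^n),\qquad |p_t|=\sum_ap_t(a),
\]
and define $p'_t$ in the same way for $j$. Fano's inequality gives $I(B_t^a;M\mid W_1^n,N_1^n)\ge k\,Ep_t(a)-1$. The $B_t^a$ are independent, so these informations sum to at most $\ell$. The same holds for $j$. Therefore
\begin{equation}\label{fano}
\ell+\ell'\ \ge\ k\sum_tE\big(|p_t|+|p'_t|\big)-2nk .
\end{equation}

Given $(H,U,N,M,M')$, the arrays $B$ and $B'$ are independent, with the conditional laws used to define $p_t$ and $p_t'$. The conditional probability of zero distortion at time $t$ is therefore at most $\sum_ap_t(a)p'_t(a+\sigma_t)$.

Let $r=p_t$ if $|p_t|\le\sqrt k/2$, and $r=0$ otherwise. Define $r'$ likewise. The transforms $\hat r(e)=\sum_ar(a)\omega^{-ea}$ and $\hat r'(e)$ have modulus at most $\sqrt k/2$. By Lemma~\ref{fourier},
\[
E\sum_ar(a)r'(a+\sigma_t)=\frac1k\sum_eE\big[\,\overline{\hat r(e)}\,\hat r'(e)\,\omega^{e\sigma_t}\big]\le\frac14+\frac{k-1}{4k}\le\frac12 .
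\]
By Markov's inequality, the probability of zero distortion at time $t$ is at most $\frac12+\frac2{\sqrt k}E(|p_t|+|p_t'|)$. Averaging over $t$ and using (\ref{fano}),
\[
\frac{\ell+\ell'}n\ \ge\ k\Big(\frac{\sqrt k}{2}\Big(\frac12-D\Big)-2\Big).
\]
At $D=1/4$ this is $k(\sqrt k/8-2)$. For part (a), take an automaton with a single, non-accepting state. Then $H_2,H_3,\ldots$ are i.i.d., so $S$ is stationary from time $3$ on.

\emph{When the value is $1$.} We show that the chain is forgetful. Fix $\epsilon>0$, a word $w$ accepted with probability at least $1-\epsilon/2$, and a state $b$ with $H=h^*$. Let $t$ be the first time after $\tau_0+|w|+2$ at which an occurrence of $\#w\#$ in $W$ ends. Choose $\tau$ so that $\Pr(t\le\tau)\ge1-\epsilon/2$. Given $W$, we have $H_t=h^*$ with probability at least $1-\epsilon/2$.

If $t\le\tau$, both $i$ and $j$ know $t$. They replace their first $t$ observations by those of a fixed path $s_1=b,\ldots,s_t=b$, and keep the others. If $t>\tau$, they change nothing. When $t\le\tau$ and $H_t=h^*$, the states $S_t$ and $b$ have the same row of $P$, so $s_1,\ldots,s_t,S_{t+1},\ldots,S_{\tau+1}$ is a path. This is an $\epsilon$-restart with $Q=Q_0$, and Lemma~\ref{restart} applies.

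For part (b), take $k=2^{12}$. Replace a given automaton by the product of $12$ independent copies which read the same word and accept when all copies accept. If the given value is $1$, the new value is $1$ and the chain is forgetful. If it is at most $1/2$, the new value is at most $1/k$. Distortion $1/4$ then needs rate at least $6k$ from $\pi$ and at most $3k$ from a fixed state, so the chain is not forgetful. An algorithm for forgetfulness would separate the two cases. \qed

\subsection{Proof of Theorem \ref{T4}}

In both cases there is a $0$-restart, with $Q=Q_0$ and any state $b$. In case (i), let $\tilde X$ be the constant word formed by $\phi(b)$ followed by the bridge. In case (ii), take $\tau=\tau_0+1$, and fix for each state $a$ a path of $\tau$ states from $b$ to $a$. Every node with a non-constant observation finds $S_\tau$ from its view, and takes its own observations of the path to $S_\tau$. Lemma~\ref{restart} gives $\R(\pi')=\R(\pi)$.

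Each of (i) and (ii) passes to the time-reversed chain. By (\ref{rs}) with $\epsilon=0$, there are constants $\tau,K_0$ with the following property. Changing the initial distribution of a segment of either chain, of length greater than $\tau$, changes the least cost by at most $K_0$, \emph{whatever independent string is coded along with it}.

Let $T>\tau$. Change the initial distributions of $m$ independent blocks from $\pi'$ to $\pi$ one at a time, with the other blocks as $\Xi$. The total change is at most $mK_0$. Hence
\begin{equation}\label{hyb}
|J(\R_T(\pi'))-J(\R_T(\pi))|\le K_0/T .
\end{equation}

Next take a stationary segment $S_1^{n+T}$ with $n\ge T$, together with any $\Xi$. Given $(S_n,S_{n+1})$, its two pieces are independent. The right piece is the chain started from $S_{n+1}$. The left piece, read backwards, is the reversed chain started from $S_n$. Replace both initial distributions by $\pi$. By concavity, the least cost of the connected segment is at least that of two independent stationary pieces, minus $2K_0$.

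Cut $S_1^{mT}$ into blocks in this way, divide by $mT$, and let $m\to\infty$. With Theorem~\ref{T1} we obtain
\[
J(\R(\pi))\le J(\R_T(\pi))\le J(\R(\pi))+2K_0/T .
\]
Together with (\ref{hyb}) this gives the bound for $T>\tau$. Smaller $T$ are covered by enlarging the constant, since $0\le J\le\kappa$. \qed

\section{$\psi$-mixing sources}

The chain in Theorem~\ref{T3}(a) has independent past and future across a gap of one letter. So $\psi$-mixing alone does not extend the theorem of \cite{Agarwal} to networks. It does so in the presence of observation noise. The proof uses the convex decomposition of \cite{AMS}, which was proposed for this purpose in \cite{Agarwal}.

For a stationary process $(H_t)_{t\in\mathbb Z}$, let $\psi(\tau)$ be the supremum of $|\Pr(F\cap F')/(\Pr(F)\Pr(F'))-1|$ over events of positive probability, with $F$ determined by $(H_t)_{t\le0}$ and $F'$ by $(H_t)_{t>\tau}$. The process is $\psi$-mixing if $\psi(\tau)\to0$. Conditioning on the past now takes the place of choosing an initial distribution.

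\begin{thm}\label{T5}
Let $S$ be a noisily observed version of a stationary $\psi$-mixing process $H$ on a finite set. Let $F$ be an event of positive probability determined by $(H_t)_{t\le0}$, and let $S^F$ be $(S_1,S_2,\ldots)$ conditioned on $F$. Then, in every network,
\[
\R(S^F)=\R(S)=\lim_T\R_T(S)=\lim_T\R_T(S^F).
\]
\end{thm}

\begin{proof}
All costs below include an independent string $\Xi$. Fix $\tau$ with $\psi=\psi(\tau)<1$. Let $\zeta$ and $\zeta'$ be the pasts of $H$ at times $0$ and $\tau$; they have the same law. Let $V_n$, $V_n(\zeta)$ and $V_n(F)$ be the least costs of $S_1^n$ under the stationary law, given $\zeta$, and given $F$. Write $c_n(f;\zeta)$ for the cost of $f$ given $\zeta$.

Every law of $n$ letters has least cost between $V(\Xi)$ and $V(\Xi)+\kappa n$. If two such laws satisfy $L\ge(1-\psi)L'$, write $L=(1-\psi)L'+\psi L''$. Concavity gives $V(L)\ge V(L')-\psi\kappa n$.

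Almost surely, the law $L_\zeta$ of $S_{\tau+1}^{\tau+n}$ given $\zeta$ lies between $1-\psi$ and $1+\psi$ times the stationary law. Hence $|V(L_\zeta)-V_n|\le\psi\kappa n$, and
\begin{equation}\label{up}
V_{\tau+n}(\zeta)\le \bar V:=V_n+\tau\kappa+\psi\kappa n .
\end{equation}
The same argument gives $V_{\tau+n}(F)\le\bar V$.

Choose a code $f_\zeta$ of cost at most $V_{\tau+n}(\zeta)+1\le V_n(\zeta)+\tau\kappa+1$. There are countably many codes, so the choice can be measurable. Put $X=O_1^\tau$. As in (\ref{freeze}), we have $EV_{\tau+n}(\zeta)\ge EV_n(\zeta')$, and the non-negative variable $c_n(f_\zeta^X;\zeta')-V_n(\zeta')$ has mean at most $\tau\kappa+1$.

Let $\eta>0$ be the least probability of $o^*$ over the inputs of the channel, and let $x^*=(o^*,\ldots,o^*)$. Given $\zeta'$, the event $X=x^*$ has probability at least $\eta^\tau$. Thus
\[
E\,c_n(f_\zeta^{x^*};\zeta')\le EV_{\tau+n}(\zeta)+\eta^{-\tau}(\tau\kappa+1).
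\]
Given $\zeta$, the mean of $c_n(f_\zeta^{x^*};\zeta')$ is the cost of one fixed code under $L_\zeta$. So the left side is at least $V_n-\psi\kappa n$.

The non-negative slack in (\ref{up}) therefore has mean at most $K_\tau+2\psi\kappa n$, where $K_\tau=\tau\kappa+\eta^{-\tau}(\tau\kappa+1)$. By concavity,
\[
\bar V\ \ge\ V_{\tau+n}(F)\ \ge\ E[V_{\tau+n}(\zeta)\mid F]\ \ge\ \bar V-\frac{K_\tau+2\psi\kappa n}{\Pr(F)} .
\]
This also holds for the sure event. Since $\tau$ can be arbitrarily large, $V_n(F)-V_n=o(n)$ uniformly in $\Xi$.

With $\Xi$ empty, the last paragraph of the proof of Lemma~\ref{restart} gives $\R(S^F)=\R(S)$. Changing one block at a time, as in (\ref{hyb}), gives $J(\R_T(S^F))-J(\R_T(S))\to0$. Finally, $S$ is stationary and mixing, so Theorem~\ref{T1} applies.
\end{proof}

\section{Recapitulation and research directions}

In a network without a fork, condition (CD) describes exactly the chains whose region is independent of the initial distribution for all distortion measures. In a network with a fork, no decidable condition describes them. In every network, block-independent approximations converge for stationary ergodic sources, and also from non-stationary starts under the hypotheses of Theorems~\ref{T4} and~\ref{T5}.

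We have not proved that (CD) alone implies $\lim_T\R_T(\pi')=\R(\pi)$ for $\pi'\ne\pi$ in networks without a fork. The obstacle is the term $\epsilon\kappa|\Xi|$ in (\ref{rs}): one failed restart may spoil a code for all the other blocks. It would also be useful to have a criterion for a single given distortion measure, and a version of the fork condition for networks of noisy channels.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\setlength{\parskip}{0pt}
\bibitem{Agarwal} M. Agarwal, Rate-distortion functions of non-stationary Markoff chains and their block-independent approximations, arXiv:1803.09871.
\bibitem{Agarwal2} M. Agarwal, Non-existence of a certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels, arXiv:1804.05977.
\bibitem{AMS} M. Agarwal, S. Mitter and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to the problem of communication with fidelity criteria, Part II, arXiv:1703.05348.
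\bibitem{CK} T. Chen and S. Kiefer, On the total variation distance of labelled Markov chains, \emph{Proc. CSL-LICS}, 2014; arXiv:1405.2852.
\bibitem{CvH} P. Chigansky and R. van Handel, A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains, \emph{Ann. Appl. Probab.} 20 (2010), 2318--2345.
\bibitem{Cover} T. M. Cover, A proof of the data compression theorem of Slepian and Wolf for ergodic sources, \emph{IEEE Trans. Inform. Theory} 21 (1975), 226--228.
\bibitem{EP} D. Elkouss and D. P\'erez-Garc\'ia, Memory effects can make the transmission capability of a communication channel uncomputable, \emph{Nature Commun.} 9 (2018), 1149.
\bibitem{Fij} N. Fijalkow, Undecidability results for probabilistic automata, \emph{ACM SIGLOG News} 4(4) (2017), 10--17.
\bibitem{FS} B. Finkbeiner and S. Schewe, Uniform distributed synthesis, \emph{Proc. LICS}, 2005.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.
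\bibitem{GO} H. Gimbert and Y. Oualhadj, Probabilistic automata on finite words: decidable and undecidable problems, \emph{Proc. ICALP}, 2010.
\bibitem{Gray} R. M. Gray, \emph{Entropy and Information Theory}, 2nd ed., Springer, 2011.
\bibitem{JE} S. Jalali and M. Effros, On the separation of lossy source-network coding and channel coding in wireline networks, arXiv:1005.0117.
\bibitem{Kaijser} T. Kaijser, A limit theorem for partially observed Markov chains, \emph{Ann. Probab.} 3 (1975), 677--696.
\bibitem{KR} F. Kochman and J. Reeds, A simple proof of Kaijser's unique ergodicity result for hidden Markov $\alpha$-chains, \emph{Ann. Appl. Probab.} 16 (2006), 1805--1815.
\bibitem{KKU} S. Kuzuoka, A. Kimura and T. Uyematsu, Universal coding of ergodic sources for multiple decoders with side information, arXiv:1004.3085.
\bibitem{LPSW} N. Linden, S. Popescu, A. J. Short and A. Winter, Quantum nonlocality and beyond: limits from nonlocal computation, \emph{Phys. Rev. Lett.} 99 (2007), 180502.
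\bibitem{PS} H. Palaiyanur and A. Sahai, On the uniform continuity of the rate-distortion function, \emph{Proc. ISIT}, 2008.
\bibitem{PR} A. Pnueli and R. Rosner, Distributed reactive systems are hard to synthesize, \emph{Proc. FOCS}, 1990.
\bibitem{vH} R. van Handel, The stability of conditional Markov processes and Markov chains in random environments, \emph{Ann. Probab.} 37 (2009), 1876--1925.
\bibitem{WZ71} A. D. Wyner and J. Ziv, Bounds on the rate-distortion function for stationary sources with memory, \emph{IEEE Trans. Inform. Theory} 17 (1971), 508--513.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{T1}}\label{AppA}

A code of length $T$ can be used on each independent block, so $J(\R_T(S))\le V(S_1^T)/T$. By (\ref{sub}) the right side tends to $J(\R(S))$. It remains to prove $J(\R(S))\le J(\R_T(S))$ for every $\lambda$. By convexity, this also gives the inclusion.

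The source need not be ergodic under the $T$-step shift. As in \cite[Section 9.8]{Gallager}, we therefore use all $T$ phases. Divide $n=T(NT+1)$ positions into $T$ runs. Each run consists of $N$ consecutive blocks of length $T$, followed by one unused position. Let $\hat L$ be the empirical distribution of the $NT$ blocks, and let $L$ be the law of $S_1^T$.

We claim that $E\|\hat L-L\|_1\to0$ as $N\to\infty$. Let $\Theta$ be the shift, and let $g$ be the indicator of a given value of $S_1^T$. By the mean ergodic theorem, $N^{-1}\sum_{l<N}g\circ\Theta^{lT}$ converges in $L^1$ to a $\Theta^T$-invariant function $g^*$. The frequency of the given value in run $r$, $0\le r<T$, is thus within $o(1)$ in $L^1$ of $g^*\circ\Theta^{r(NT+1)}=g^*\circ\Theta^r$. The average of these $T$ functions is $\Theta$-invariant. By ergodicity it equals $Eg$, which proves the claim.

Take a code of cost $c$ for $m$ independent blocks, and let $m$ divide $N$. Partition the $NT$ blocks uniformly at random into ordered groups of $m$, and apply the code to each group. Given the source, a group is a sample without replacement. Its conditional law is within $m^2/(NT)$ of $\hat L^{\otimes m}$ in total variation. By the claim, its unconditional law tends to $L^{\otimes m}$.

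The expected total cost is therefore at most $(NT/m)(c+o(1))+T\kappa$. Some fixed partition does at least as well. Dividing by $n$ and using (\ref{sub}) gives $J(\R(S))\le c/(mT)$. Take the infimum over $m$ and over codes. \qed

\section{Proofs of Lemmas \ref{merge} and \ref{fourier}}\label{AppB}

\begin{proof}[Proof of Lemma \ref{merge}]
For a letter $x$, let $M_x(s,s')=1\{\Phi(s)=x\}P(s,s')$. For a word $z$, let $M_z$ be the corresponding product. For non-negative row vectors $\alpha,\beta$, let $|\alpha|$ be the sum of the coordinates, and let $\alpha\setminus\beta$ be $\alpha$ with the coordinates in the support of $\beta$ set to zero. Define
\[
G_m(\alpha,\beta)=\sum_{z\text{ of length }m}\sqrt{|\alpha M_z\setminus\beta M_z|\ |\beta M_z|}.
\]
Let $\gamma_m$ be its supremum over pairs of probability vectors. By the Cauchy--Schwarz inequality, $\gamma_m\le1$. We show that $\gamma_m\to0$.

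Mass which starts in the support of $\beta$ ends in the support of $\beta M_z$. Hence $\alpha M_z\setminus\beta M_z=((\alpha\setminus\beta)M_z)\setminus\beta M_z$. By homogeneity,
\[
G_{m+l}(\alpha,\beta)=\sum_{z\text{ of length }m}G_l(\alpha M_z\setminus\beta M_z,\ \beta M_z)\le\gamma_l\,G_m(\alpha,\beta).
\]
So $G_m$ is non-increasing in $m$, and it suffices to find one $l$ with $\gamma_l<1$.

Suppose that probability vectors $\alpha,\beta$ have $G_m(\alpha,\beta)=1$ for every $m\ge0$. Equality in the Cauchy--Schwarz inequality shows that, for every $z$, the vectors $\alpha M_z$ and $\beta M_z$ have disjoint supports and equal mass. By disjointness, no state in the support of $\alpha$ is confluent with a state in the support of $\beta$. All such pairs are then distinguishable, so the laws of $(\Phi(S_t))_t$ from $\alpha$ and from $\beta$ are mutually singular. By equality of the masses, these laws coincide. This is a contradiction.

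The sets $\{G_m<1\}$ therefore increase and cover the compact set of pairs of probability vectors. Each $G_m$ is upper semicontinuous, because the indicator of $(\beta M_z)(s)=0$ is. These sets are thus open, and one of them, say the $l$-th, is the whole space. An upper semicontinuous function attains its supremum on a compact set, so $\gamma_l<1$.

Now start from $a\in\Gamma$. For $s\in\Gamma$ put $u_s(z)=|\delta_aM_z\setminus\delta_sM_z|$. This is the probability that $Z=z$ and $S_{m+1}\notin\Reach_\Phi(s,z)$. If $z$ leads to the choice $\hat a=s$, then $u_s(z)\le|\delta_aM_z|\le|\delta_sM_z|$, and so $u_s(z)\le\sqrt{u_s(z)\,|\delta_sM_z|}$. The probability of failure is at most $\sum_sG_m(\delta_a,\delta_s)\le|\mathbb S|\gamma_m$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fourier}]
We use the Fourier method for games with additively shared inputs, as in \cite{LPSW}. Extend the stationary process to all integer times, and condition on the whole of $W$, $B$ and $B'$. Then $g$ and $g'$ are functions on the group $\Lambda^n$. Expand them in its characters $\chi$. Since $N_1^n$ is uniform and independent of $(H,U)$,
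\[
E[\bar g\,g'\,\omega^{e\sigma_t}]=\sum_\chi\overline{\hat g(\chi)}\,\hat g'(\chi)\ E\big[\chi(\Delta_1^n)\,\omega^{e\sigma_t}\big].
\]
By the Cauchy--Schwarz inequality and Parseval's identity, it suffices to bound the modulus of each expectation on the right by $1/k$.

Suppose first that $\chi$ is non-trivial on the factor $\mathbb Z_q^2$ at some time $l$. Average over $U_l$ with everything else fixed. We get the mean of an additive character of $\mathbb Z_q$ evaluated at a non-constant polynomial of degree at most $2$. This mean is zero in degree $1$. In degree $2$ it is a normalized Gauss sum, of modulus $q^{-1/2}\le1/k$.

Otherwise $\chi(\Delta_1^n)$ involves only the differences $\sigma_l-\sigma_{l-1}$. Then
\[
\chi(\Delta_1^n)\,\omega^{e\sigma_t}=\prod_{l=0}^n\omega^{e_l\sigma_l},\qquad\sum_le_l=e\ne0 ,
\]
so some $e_l$ is non-zero. Given $W$, the variables $\sigma_l$ are independent, because the automaton is restarted at each $\#$. For $e_l\ne0$, the mean of $\omega^{e_l\sigma_l}$ is zero if $W_l\in\Sigma$. If $W_l=\#$, it is the acceptance probability of the word read since the previous $\#$, which is at most $1/k$. This gives the required bound.
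\end{proof}

\end{document}
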